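# An Asymptotically Most Powerful Invariant Sign Test for High-Dimensional Location under Normal Covariance Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much power can be gained from heavy tails in testing a location vector $\mu$ whose dimension $p$ far exceeds the sample size $n$. Each error is taken to be normal given its own unobserved random covariance matrix $\Sigma_i$, so its law need not be elliptical. Under eigenvalue and inverse moment conditions, we prove that the Gram matrix of the sample is locally asymptotically normal in $\|\mu\|^2$, with information $E\{1/\mathrm{Tr}(\Sigma_1\Sigma_2)\}$ per pair of observations. For bounded condition numbers, this holds in every direction of $\mu$ when $n=O(p^{1-\epsilon})$, and for a uniformly random direction when $n=o(p)$. The first statement can fail when $n=p$. We construct a spatial sign test that puts estimated weights on pairs of observations. Its level is controlled in finite samples under central symmetry alone. Under the conditions above, it is asymptotically most powerful against local alternatives among all orthogonally invariant tests, without knowledge of the law of $\Sigma_i$. Its efficiency relative to the Chen–Qin, spatial sign and inverse norm sign tests can be arbitrarily large.

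**Keywords:** Asymptotic relative efficiency; Gram matrix; High-dimensional data; Local asymptotic normality; Spatial sign.

## 1 Introduction

Suppose that we observe $X_i=\mu+\varepsilon_i$, $i=1,\ldots,n$, in $\mathbb R^p$, where the errors are independent, identically distributed and symmetric about the origin. We consider the problem

$$H_0:\mu=0\quad\text{versus}\quad H_1:\mu\ne0 \tag{1}$$

with $p$ much larger than $n$.

Bai and Saranadasa (1996) and Chen and Qin (2010, the CQ test) based their tests on inner products of the observations. Wang, Peng and Li (2015, the WPL test) first replaced each observation by its spatial sign. For the multivariate $t_3$ distribution they found an efficiency of about 2.5 relative to the CQ test. Their motivating question was whether the advantage of nonparametric procedures survives in high dimension, and how large it is.

Later answers to the second half of this question concern the lengths of the observations. Feng (2015) and Feng, Liu and Ma (2021) optimized over sign tests with radial weights in elliptical models and obtained the inverse norm sign (INS) test. Chakraborty and Chaudhuri (2017) showed that signs gain over means under scale mixtures, but not under weak dependence of the coordinates. Recent developments include Zhao and Feng (2026) and the monograph of Feng (2026). For spherical data, Cutting, Paindaveine and Verdebout (2017) combined invariance with local asymptotic normality to establish optimality of the Rayleigh test of uniformity. We use the same combination.

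In a scale mixture, a noisy observation is noisier by the same factor in every direction. The applications described by Wang, Peng and Li suggest something more general: a defect in a microarray may affect only part of the chip, and a financial shock may affect only some sectors. Then the shape of the noise changes from one observation to the next. These shapes are unstructured $p\times p$ matrices, each seen through a single vector, so it is not clear that their variation can be used at all.

We show that it can, and we find the exact limit to its use by orthogonally invariant tests. Let $\varepsilon_i$ be normal given a random covariance matrix $\Sigma_i$, and put $K_{12}=\mathrm{Tr}(\Sigma_1\Sigma_2)$. Under conditions (C1)–(C4) below, the greatest local power of an invariant level $\alpha$ test is asymptotically

$$\Phi\left(-z_\alpha+\frac{n\|\mu\|^2}{\sqrt2}\,\{E(K_{12}^{-1})\}^{1/2}\right) \tag{2}$$

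in every direction of $\mu$. Here $\Phi$ is the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$. The power of the CQ test has the same form, with the arithmetic mean of $K_{12}$ in place of its harmonic mean. The bound covers the CQ, WPL and INS tests, spatial signed rank tests, and ridge versions of Hotelling's test (Li et al., 2020). It also bounds the worst-case power of an arbitrary test when the orientation of the noise is unknown.

A single test attains (2) throughout the model. It estimates the overlaps $\mathrm{Tr}(\Sigma_i\Sigma_j)$ from the angles between observations, without estimating any $\Sigma_i$. We give examples in which weighting individual observations cannot improve on the CQ test, while weighting pairs improves on it by an arbitrarily large factor.

Formula (2) is what one would expect if the inner products were independent normal variables. Inverse variance weights are familiar in matrix models of that kind (Behne and Reeves, 2022; Guionnet et al., 2022). But even for spherical normal data, the Gram matrix is close in total variation to such a model only when $n^3=o(p)$ (Bubeck et al., 2016; see also Bubeck and Ganguly, 2018). We therefore avoid approximating its law, and study directly how that law responds to a shift. The tool is repeated Gaussian integration by parts, which Gobet (2001) used to prove local asymptotic normality for diffusions.

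Section 2.1 defines the test and Section 2.2 gives its null distribution. Section 2.3 contains the optimality results, and Section 2.4 compares the test with earlier ones. Section 3 gives examples and Section 4 concludes. All proofs are in the Appendix.

## 2 A pairwise-weighted nonparametric test

We study power under the normal covariance mixture

$$X_i=\mu+\Sigma_i^{1/2}Z_i. \tag{3}$$

The $\Sigma_i$ are iid random positive definite matrices, and the $Z_i$ are iid $N(0,I_p)$ vectors independent of them. The law of $\Sigma_i$ is unknown. That law, $p$ and $\mu$ may all depend on $n$, and limits are taken as $n\to\infty$. Separate scale from shape by writing

$$\xi_i^2=\frac{\mathrm{Tr}(\Sigma_i)}p,\qquad S_i=\frac{\Sigma_i}{\xi_i^2},\qquad \kappa_{ij}=\frac{\mathrm{Tr}(S_iS_j)}p,\qquad K_{ij}=\mathrm{Tr}(\Sigma_i\Sigma_j)=p\,\xi_i^2\xi_j^2\kappa_{ij}.$$

A nonrandom $S_i$ gives the elliptical scale mixtures, including the multivariate $t$ and contaminated normal laws. We write $N=n(n-1)/2$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\|\cdot\|_F$ the root sum of squares of an array.

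### 2.1 The test statistic

Given the covariance matrices, $X_i^TX_j$ with $i\ne j$ has mean $\|\mu\|^2$ and null variance $K_{ij}$. This suggests the weight $1/K_{ij}$. The factor $p\xi_i^2$ is estimated by $\|X_i\|^2$, and it remains to estimate $\kappa_{ij}$.

Let $U_i=X_i/\|X_i\|$ be the spatial sign, with $U_i=0$ if $X_i=0$. Define the $n\times n$ matrix $A$ by $A_{ij}=p(U_i^TU_j)^2$ for $i\neq j$ and $A_{ii}=0$. Put

$$\hat\kappa=(A-n^{4/5}I_n)_+,$$

where $(\cdot)_+$ replaces negative eigenvalues by zero. With $\eta=1/\log n$, let

$$h_{ij}=\frac{U_i^TU_j}{\|X_i\|\,\|X_j\|\max(\hat\kappa_{ij},\eta)},\qquad T_n=\sum_{i<j}h_{ij},\qquad W_n=\frac{T_n}{(\sum_{i<j}h_{ij}^2)^{1/2}}, \tag{4}$$

where $0/0=0$. We calibrate the statistic by sign changes, as Wang and Xu (2019) did for a mean-based statistic. The test rejects $H_0$ when

$$\hat\pi=2^{-n}\,\#\Big\{s\in\{-1,1\}^n:\sum_{i<j}s_is_jh_{ij}\ge T_n\Big\}\le\alpha. \tag{5}$$

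**Remark 1.** If the off-diagonal entries of $\hat\kappa$ are equal, $T_n$ is proportional to the INS statistic. Computing $W_n$ takes $O(n^2p+n^3)$ operations, and the weights need not be recomputed after a sign change.

### 2.2 The limiting null distribution

Put $\mathcal I=E(K_{12}^{-1})$. We impose two conditions.

**(C1)** $\lambda_{\max}(S_1)\le C_0$ almost surely for a constant $C_0$, and $1/\kappa_{12}=O_p(1)$.

**(C2)** $\mathcal I<\infty$ and $E(K_{12}^{-q})=O(\mathcal I^q)$ for some $q>1$.

A single entry $A_{ij}$ does not estimate $\kappa_{ij}$ consistently. However, $\kappa=(\kappa_{ij})$ is positive semidefinite with trace $O(n)$, and this suffices to recover most of its entries.

**Lemma 2.1.** *Assume (3), (C1) and $n\le p$. Under $H_0$, $n^{-2}\|\hat\kappa-\kappa\|_F^2=O_p(n^{-1/5})$.*

**Theorem 2.2.**

*(a) If the $X_i$ are independent and each $X_i$ has the same law as $-X_i$, then $P(\hat\pi\le\alpha)\le\alpha$ for all $n\ge2$ and all $p$.*

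*(b) Assume (3), (C1), (C2) and $n\le p$. Under $H_0$,*

$$W_n=\frac1{\sqrt{N\mathcal I}}\sum_{i<j}\frac{X_i^TX_j}{K_{ij}}+o_p(1)\to N(0,1) \tag{6}$$

*in distribution, and $\hat\pi=1-\Phi(W_n)+o_p(1)$.*

**Remark 2.** Suppose that the condition number of $\Sigma_1$ is bounded. Then (C1) holds, and (C2) is equivalent to $E\xi_1^{-2q}=O\{(E\xi_1^{-2})^q\}$ with $E\xi_1^{-2}<\infty$. No positive moment of $\xi_1$ is required, so multivariate Cauchy errors are allowed. The shapes need not commute, form clusters or belong to a parametric family.

### 2.3 Local power analysis

A test is orthogonally invariant if it is unchanged when the same orthogonal matrix is applied to all observations. Equivalently, it is a function of the Gram matrix $\mathbf G=(X_i^TX_j)_{i,j\le n}$. We consider the local alternatives

$$N\,\mathcal I\,\|\mu\|^4\to d^2,\qquad 0<d<\infty, \tag{7}$$

and add two conditions.

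**(C3)** There are $\beta_n\in(0,1]$ such that $nP\{\lambda_{\min}(S_1)<\beta_n\}\to0$ and $r_n:=n/(p\beta_n^{10})\to0$.

**(C4)** $r_n=O(p^{-\epsilon})$ for some $\epsilon>0$.

For bounded condition numbers, (C3) says that $n=o(p)$ and (C4) says that $n=O(p^{1-\epsilon})$. The results hold in each of two settings.

* *Fixed direction:* (C1)–(C4) hold, and $\mu$ is any deterministic sequence satisfying (7).
* *Random direction:* (C1)–(C3) hold, and $\mu$ is drawn once, independently of the errors, from the uniform law on a sphere about the origin whose radius satisfies (7). Power then means average power.

Let $L_n$ be the likelihood ratio of the alternative to the null for the observation $(\mathbf G,\Sigma_1,\ldots,\Sigma_n)$. Thus competitors that use the Gram matrix are also allowed to know the covariance matrices.

**Theorem 2.3.** *Assume (3). In either setting, under $H_0$,*

$$\log L_n=d\,W_n-d^2/2+o_p(1). \tag{8}$$

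The statistic $W_n$ involves neither the direction of $\mu$ nor any nuisance parameter. This gives the main conclusion.

**Theorem 2.4.** *Assume (3) and fix $\alpha\in(0,1)$. In either setting the following hold.*

*(a) The power of the test (5) tends to $\Phi(-z_\alpha+d)$.*

*(b) Let $\varphi_n$ be any tests based on $(\mathbf G,\Sigma_1,\ldots,\Sigma_n)$, for example orthogonally invariant tests. If $\limsup E_0\varphi_n\le\alpha$, then*
$$\limsup E_\mu\varphi_n\le\Phi(-z_\alpha+d).$$

*(c) Let $\varphi_n$ be arbitrary tests, and let $O$ range over the orthogonal matrices. If $\limsup\sup_OE_0\varphi_n(OX_1,\ldots,OX_n)\le\alpha$, then*
$$\limsup\inf_OE_\mu\varphi_n(OX_1,\ldots,OX_n)\le\Phi(-z_\alpha+d).$$

In (b), the competitor may be designed for the true error law and the given alternative, and it has to keep its level only at that error law. The test (5) matches its power while keeping its level at every symmetric law.

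The range $n=O(p^{1-\epsilon})$ cannot be extended to $n=O(p)$.

**Proposition 2.5.** *Let $n=p$ be even and $\Sigma_i=\mathrm{diag}(\tfrac32I_{p/2},\tfrac12I_{p/2})$ for all $i$. For every $d>0$, (8) fails for some deterministic sequence $\mu$ satisfying (7).*

### 2.4 Asymptotic relative efficiency

Let $\omega_{ij}=\omega_n(\Sigma_i,\Sigma_j)$ be symmetric weights. Consider the test that rejects when

$$\sum_{i<j}\omega_{ij}X_i^TX_j>z_\alpha\Big\{\sum_{i<j}\omega_{ij}^2(X_i^TX_j)^2\Big\}^{1/2}. \tag{9}$$

**Corollary 2.6.** *Assume either setting of Theorem 2.3. Suppose that $0<E(\omega_{12}^2K_{12})<\infty$, that $\omega_{12}^2K_{12}/E(\omega_{12}^2K_{12})$ has a bounded moment of some order greater than one, and that*

$$\frac{E\omega_{12}}{\{E(\omega_{12}^2K_{12})\,E(K_{12}^{-1})\}^{1/2}}\to\varrho.$$

*Then (9) has limiting level $\alpha$ and limiting power $\Phi(-z_\alpha+\varrho d)$. If $\omega_{ij}=(\xi_i\xi_j)^{-s}$ for a fixed $s$, the same holds when $\xi_i$ is replaced by $\|X_i\|$ in (9).*

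The choices $s=0,1,2$ give self-normalized versions of the CQ, WPL and INS tests. Since $d$ is linear in $n$, the asymptotic relative efficiency (ARE) of the new test is $1/\varrho$. In particular,

$$\mathrm{ARE}_{\mathrm{new},\mathrm{CQ}}=\lim\{E(K_{12})\,E(K_{12}^{-1})\}^{1/2}. \tag{10}$$

**Remark 3.** Suppose that the law of $(\xi_1,\xi_2,\kappa_{12})$ does not depend on $n$, and that the corollary applies with $s=2$. By the equality case of the Cauchy–Schwarz inequality, the INS test attains the bound if and only if $\kappa_{12}$ is almost surely constant.

## 3 Examples and numerical efficiencies

Fix $m\ge2$. Let $\Pi_1,\ldots,\Pi_m$ be the projections on mutually orthogonal subspaces of dimension $p/m$. The subspaces are unknown to the statistician.

**Example 1 (localized artifacts).** In each observation, one of the $m$ subspaces is chosen uniformly at random and its variance is multiplied by $v\ge1$. Thus

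$$S_i=\frac{m}{m+v-1}\{I_p+(v-1)\Pi_{J_i}\}.$$

Let $\xi_i$ be independent of $J_i$, with a fixed law such that $E(\xi_i^{2q}+\xi_i^{-2q})<\infty$ for some $q>1$. The condition number is $v$, so the theory applies.

Relative to the CQ test, the WPL test has efficiency $E\xi^2(E\xi^{-1})^2$ and the INS test has efficiency $E\xi^2E\xi^{-2}$. Neither depends on $v$. The overlap $\kappa_{12}$ is proportional to $v^2+m-1$ if $J_1=J_2$, and to $2v+m-2$ otherwise. Therefore

$$\mathrm{ARE}_{\mathrm{new},\mathrm{INS}}=\left\{1+\frac{(m-1)(v-1)^4}{m^2(v^2+m-1)(2v+m-2)}\right\}^{1/2},$$

which tends to infinity with $v$. Table 1 evaluates these formulas.

**Table 1.** Asymptotic efficiency relative to the CQ test in Example 1.

| Scale law | $m$ | $v$ | WPL | INS | New |
|---|---|---|---|---|---|
| constant | any | 1 | 1.00 | 1.00 | 1.00 |
| constant | 10 | 9 | 1.00 | 1.00 | 1.08 |
| constant | 2 | 9 | 1.00 | 1.00 | 1.30 |
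| constant | 10 | 100 | 1.00 | 1.00 | 2.27 |
| constant | 2 | 100 | 1.00 | 1.00 | 3.61 |
| as for $t_3$ | any | 1 | 2.55 | 3.00 | 3.00 |
| as for $t_3$ | 2 | 9 | 2.55 | 3.00 | 3.90 |
| as for $t_3$ | 2 | 100 | 2.55 | 3.00 | 10.82 |

Weights on individual observations cannot produce this gain. Take $\xi_i=1$ and $\omega_{ij}=f(J_i)f(J_j)$, so that the location of each artifact is revealed. Then $EK_{12}=p$. Since $\mathrm{Tr}(S_1)=p$,

$$E(\omega_{12}^2K_{12})=\|E\{f(J_1)^2S_1\}\|_F^2\ge p\{Ef(J_1)^2\}^2\ge p(E\omega_{12})^2.$$

By Corollary 2.6, no such test is more efficient than the CQ test.

**Example 2 (separate volatilities).** Let $\Sigma_i=\sum_kv_{ik}\Pi_k$, where $(v_{i1},\ldots,v_{im})$ is a positive random vector with a fixed law. Related multiple-scale models were proposed by Forbes and Wraith (2014). Condition (C1) holds with $C_0=m$, and

$$\mathcal I=\frac mp\,E\Big\{\Big(\sum_kv_{1k}v_{2k}\Big)^{-1}\Big\},\qquad \lambda_{\min}(S_1)\ge\min_{k,l}\frac{v_{1k}}{v_{1l}}.$$

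For jointly lognormal volatilities, (C2) holds and $\beta_n$ can be any negative power of $n$. All conditions are then met when $n=O(p^{1-\epsilon})$. For independent multivariate $t_\nu$ blocks, (C2) holds and $P\{\lambda_{\min}(S_1)<x\}=O(x^{\nu/2})$. All conditions are then met in the narrower range $n^{1+20/\nu}=O(p^{1-\epsilon})$.

## 4 Conclusion and discussions

For normal covariance mixtures satisfying our conditions, the advantage available to invariant tests is determined by the harmonic mean of $\mathrm{Tr}(\Sigma_1\Sigma_2)$. In the elliptical submodel, it is exhausted by inverse norm weights. When the shapes vary, the angles between observations can carry much more information. One sign test recovers all of it and remains valid in finite samples under symmetry.

The power theory is local. It assumes conditional normality and excludes shapes with diverging eigenvalues. For $n=o(p)$ but not $n=O(p^{1-\epsilon})$, we have proved optimality only on average over directions. The exponent 10 in (C3) has not been optimized. The thresholds in (4) were chosen for the proofs, and we have not studied finite-sample power.

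## Appendix: Technical proofs

### Appendix 1: Some useful lemmas

Constants $C$ may depend on the constants in the assumptions and on fixed orders of derivatives and moments. They do not depend on $n$, $p$ or $\beta$.

A *test function* is a smooth, compactly supported function $\phi$ on the symmetric $n\times n$ matrices. We extend it by $\phi(M)=\phi\{(M+M^T)/2\}$. We write $\partial_{ij}$ for the derivative in $M_{ij}$, and $\nabla^k\phi$ for the array of $k$th derivatives. For an $n\times p$ matrix $Y$,

$$\nabla_Y\{\phi(YY^T)\}=2\nabla\phi(YY^T)\,Y. \tag{A.1}$$

In Lemmas A.1–A.3, $n\ge2$ and the $S_i$ are deterministic, with $\mathrm{Tr}(S_i)=p$ and $\beta I_p\preceq S_i\preceq C_0I_p$, where $0<\beta\le1$. We put $e_i=S_i^{1/2}Z_i$, let $e$ be the matrix with rows $e_i^T$, and set $G_0=ee^T$. We assume that $r=n/(p\beta^{10})\le1/4$.

**Lemma A.1.** *Fix $k\ge1$. Let $Y=e+Y_0$, where $Y_0$ is deterministic and $\|Y_0\|_F^2\le p$. Let $F$ be an array indexed like $\nabla^k\phi$ whose entries are polynomials of degree at most two in $Z=(Z_1,\ldots,Z_n)$. For $p\ge p_0(k)$ and every test function $\phi$,*

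$$\big|E\langle\nabla^k\phi(YY^T),F\rangle\big|\le C(p\beta^5)^{-k/2}\,\|\phi\|_\infty\,(E\|F\|_F^2)^{1/2}.$$

*Proof.* Let $D$ be the gradient in $Z$, and let $D^*$ be its adjoint under the Gaussian measure. For a random array write $\|V\|_u=(E\|V\|_F^u)^{1/u}$, where $2\le u<\infty$. We use three known facts.

1. Meyer's inequality for array-valued vector fields states that $\|D^jD^*V\|_u\le C_{j,u}\sum_{l\le j+1}\|D^lV\|_u$, with a constant free of all dimensions (Nualart, 2006, Proposition 1.5.7).
2. For an array of polynomials of degree at most two, $\|D^jF\|_u\le C_{j,u}\|F\|_2$. This follows from the Hermite expansion, Gaussian hypercontractivity and Minkowski's inequality.
3. For an $n\times m$ standard normal matrix with $2\le n\le m$, and $l=m-n+1$, the smallest singular value satisfies $P(\sigma_{\min}\le x)\le(3x\sqrt m/l)^l$ (Halko, Martinsson and Tropp, 2011, Proposition A.3).

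*Step 1: moments.* Put $G=YY^T$ and

$$\Theta=1+\|Y\|^2/p+\beta p\|G^{-1}\|.$$

We claim that each fixed moment of $\Theta$ is bounded for large $p$. Adding an independent centered normal matrix to $e$ turns it into $\sqrt{C_0}$ times a standard normal matrix. Jensen's inequality therefore gives $E\|e\|^u\le Cp^{u/2}$, and the same bound holds for $Y$.

Next, in law, $Y=Y'+\sqrt\beta Z'$ with $Z'$ standard normal and independent of $Y'$. Given $Y'$, choose a $p\times(p-n)$ matrix $O$ with orthonormal columns and $Y'O=0$. Then $G\succeq\beta(Z'O)(Z'O)^T$. Since $n\le p/4$, fact 3 gives

$$P\{\lambda_{\min}(G)\le\beta px^2\}\le(6x)^{p/2},\qquad 0<x\le1/6.$$

This proves the claim.

*Step 2: derivatives of $G^{-1}Y$.* A $j$th derivative of $G^{-1}Y$ with respect to $Y$, in directions $\Delta_1,\ldots,\Delta_j$, is a sum of boundedly many products

$$\pm P_0\Delta_1'P_1\cdots\Delta_j'P_j.$$

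The $\Delta_l'$ are the directions in some order, possibly transposed. Each $P_l$ is a possibly empty product of $Y$, $Y^T$ and $G^{-1}$. By induction on $j$, a term contains $t\le j+1$ factors $G^{-1}$ and $2t-j-1$ factors $Y$ or $Y^T$. Hence

$$\prod_{l=0}^j\|P_l\|\le\Theta^{C}\beta^{-j-1}p^{-(j+1)/2}.$$

Let $M$ be any matrix with $n$ columns, and let each $\Delta_l$ run over the matrix units. Then

$$\sum_{\Delta_1,\ldots,\Delta_j}\|MP_0\Delta_1'P_1\cdots\Delta_j'P_j\|_F^2=\|MP_0\|_F^2\prod_{l=1}^j\|P_l\|_F^2\le p^j\|M\|_F^2\prod_{l=0}^j\|P_l\|^2.$$

Passing from derivatives in $Y$ to derivatives in $Z$ costs at most a factor $C_0^{j/2}$. Thus, pointwise,

$$\|M\,D^j(G^{-1}Y)\|_F\le C\Theta^C\beta^{-j-1}p^{-1/2}\|M\|_F. \tag{A.2}$$

The same bound holds for $(G+tI_n)^{-1}Y$, uniformly in $t>0$. Letting $t\downarrow0$ and using dominated convergence shows that $G^{-1}Y$ belongs to the Gaussian Sobolev spaces used below.

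*Step 3: integration by parts.* For a random $n\times n$ matrix $V$, let $\mathcal RV$ be the vector field whose $i$th block is $\frac12S_i^{-1/2}$ times the transposed $i$th row of $VG^{-1}Y$. By (A.1), $\langle\nabla\phi(G),V\rangle=\langle D\{\phi(G)\},\mathcal RV\rangle$. Therefore

$$E\langle\nabla\phi(G),V\rangle=E\{\phi(G)\,D^*\mathcal RV\}. \tag{A.3}$$

For an array with further indices, let $\mathcal R$ act on the last pair. Define $\|V\|_{j,u}=\sum_{l\le j}\beta^l\|D^lV\|_u$. Apply Leibniz's rule and (A.2), stacking the remaining indices as rows of $M$. With Hölder's inequality and Step 1, this gives

$$\|\mathcal RV\|_{j,u}\le C\beta^{-3/2}p^{-1/2}\|V\|_{j,2u}.$$

Fact 1 then gives

$$\|D^*\mathcal RV\|_{j,u}\le C\beta^{-5/2}p^{-1/2}\|V\|_{j+1,2u}.$$

Use (A.3) $k$ times, removing one derivative of $\phi$ each time. The result is $E\{\phi(G)(D^*\mathcal R)^kF\}$, and

$$\|(D^*\mathcal R)^kF\|_2\le C(p\beta^5)^{-k/2}\|F\|_{k,2^{k+1}}.$$

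Fact 2 completes the proof. □

The next lemma shows that a shift of the observations acts on the law of the Gram matrix like a deterministic translation.

**Lemma A.2.** *Let $a\in\mathbb R^n$, $\delta=\|\mu\|^2$, $B=\delta aa^T$ and $Y=e+a\mu^T$. Suppose that $\delta\|a\|^2\le C\sqrt p$. For fixed $k$, large $p$ and every test function with $|\phi|\le1$,*

$$|E\phi(YY^T)-E\phi(G_0+B)|\le C(r^{1/2}+p^{1/4}r^{k/2}).$$

*If $\mu$ is uniform on the sphere of radius $\sqrt\delta$ and independent of $e$, the left side is at most $Cr^{1/2}$.*

*Proof.* For $0\le s\le1$ put $Y_s=e+sa\mu^T$ and

$$\Gamma_s=G_0+B+s\{a(e\mu)^T+(e\mu)a^T\}=Y_sY_s^T+(1-s^2)B.$$

The endpoints are $G_0+B$ and $YY^T$. Lemma A.1 applies to $\Gamma_s$ after translating $\phi$. Define

$$J_k=\sum_{i_0,\ldots,i_k}E\big[(\partial_{i_0i_1}\partial_{i_1i_2}\cdots\partial_{i_{k-1}i_k}\phi)(\Gamma_s)\;a_{i_0}\,\mu^TS_{i_1}\cdots S_{i_{k-1}}e_{i_k}\big],$$

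where an empty matrix product is the identity. Define $J_k'$ in the same way, with $a_{i_k}\mu$ in place of the final factor $e_{i_k}$. Then $\frac{d}{ds}E\phi(\Gamma_s)=2J_1$.

For a deterministic vector $v$ and a test function $f$, Gaussian integration by parts and (A.1) give

$$E\{v^Te_j\,f(\Gamma_s)\}=2\sum_lE\{\partial_{jl}f(\Gamma_s)\,v^TS_j(e_l+sa_l\mu)\}.$$

Hence $J_k=2J_{k+1}+2sJ_{k+1}'$, and so

$$J_1=2^{k-1}J_k+s\sum_{j=2}^k2^{j-1}J_j'.$$

The coefficient array in $J_k$ has mean squared norm at most $Cn^k\delta\|a\|^2\le Cn^k\sqrt p$. The array in $J_j'$ has squared norm at most $Cn^{j-1}\delta^2\|a\|^4\le Cn^{j-1}p$. By Lemma A.1,

$$|J_k|\le Cp^{1/4}r^{k/2},\qquad |J_j'|\le C\beta^{-5j/2}(n/p)^{(j-1)/2}\le Cr^{(j-1)/2}\quad(j\ge2).$$

Integrating over $s$ proves the first assertion.

For uniform $\mu$, integration by parts on the sphere gives $E\{\mu f(\mu)\}=E\{\tau\nabla f(\mu)\}$, where $\tau=(\delta I_p-\mu\mu^T)/(p-1)$. Apply this to the first expression for $\Gamma_s$, with $e$ and $B$ held fixed. The average of $J_1$ over $\mu$ is

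$$2s\,E\sum_{i,j,k,l}(\partial_{ij}\partial_{kl}\phi)(\Gamma_s)\,a_ia_k\,e_j^T\tau e_l.$$

For each $\mu$, the coefficient array has mean squared norm at most $\|a\|^4n\|\tau\|^2E\|e\|^4\le Cnp$. Lemma A.1, applied conditionally on $\mu$, bounds the display by $C(p\beta^5)^{-1}\sqrt{np}=Cr^{1/2}$. □

We now show that this translation acts like an exponential tilt. With $B$ as above, put

$$c_{ij}=\frac{B_{ij}}{p\kappa_{ij}},\qquad \Lambda(M)=\frac12\sum_{i,j}c_{ij}(M_{ij}-p1_{\{i=j\}}),\qquad d_n^2=\frac12\sum_{i,j}\frac{B_{ij}^2}{p\kappa_{ij}}. \tag{A.4}$$

**Lemma A.3.** *For large $p$, every $u>0$, and every test function with $|\phi|\le1$ supported in $\{|\Lambda|<u\}$,*

$$\big|E\phi(G_0+B)-E[\phi(G_0)\exp\{\Lambda(G_0)-d_n^2/2\}]\big|\le C\exp(u)\,d_n\,r^{1/2}.$$

*Proof.* Let $f$ be a test function. Integration by parts in $e_i$ gives, also when $i=j$,

$$E\{f(G_0)(e_i^Te_j-p1_{\{i=j\}})\}=2\sum_lE\{\partial_{il}f(G_0)\,e_j^TS_ie_l\}.$$

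Thus $E\{f(G_0)\Lambda(G_0)\}=E\langle\nabla f(G_0),F\rangle$, where $F_{il}=\sum_jc_{ij}e_j^TS_ie_l$. The weights were chosen so that

$$EF_{il}=c_{il}\mathrm{Tr}(S_iS_l)=B_{il}.$$

The summands of $F_{il}$ are uncorrelated. Since $S_iS_lS_i\preceq C_0^2S_i$,

$$\mathrm{Var}(e_j^TS_ie_l)\le2\,\mathrm{Tr}(S_jS_iS_lS_i)\le2C_0^2\,p\kappa_{ij}.$$

It follows that $E\|F-B\|_F^2\le4C_0^2\,nd_n^2$. By Lemma A.1,

$$\big|E\langle\nabla f(G_0),B\rangle-E\{f(G_0)\Lambda(G_0)\}\big|\le C\,d_n\,r^{1/2}\|f\|_\infty. \tag{A.5}$$

For $0\le t\le1$, let

$$\psi_t(M)=\phi(M)\exp\{(1-t)\Lambda(M)-(1-t^2)d_n^2/2\}.$$

Then $|\psi_t|\le\exp(u)$. Because $\Lambda(G_0+tB)=\Lambda(G_0)+td_n^2$,

$$\frac d{dt}E\psi_t(G_0+tB)=E\langle\nabla\psi_t(G_0+tB),B\rangle-E\{\psi_t(G_0+tB)\Lambda(G_0)\}.$$

Apply (A.5) with $f=\psi_t(\cdot+tB)$ and integrate over $t$. □

From now on the $\Sigma_i$ are random again. Put $g_{ij}=X_i^TX_j/\sqrt{K_{ij}}$. Under $H_0$, this equals $e_i^Te_j/\sqrt{p\kappa_{ij}}$.

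**Lemma A.4.** *Assume (3), (C1), $n\le p$ and $H_0$. Let $b_{ij}=b_n(\Sigma_i,\Sigma_j)$ be symmetric, with $E|b_{12}|^{2q}=O(1)$ for some $q>1$ and $Eb_{12}^2\to\sigma^2$. Let $H$ have zero diagonal and off-diagonal entries $b_{ij}g_{ij}$. Then:*

*(i) both $N^{-1}\sum_{i<j}b_{ij}^2$ and $N^{-1}\sum_{i<j}H_{ij}^2$ tend to $\sigma^2$ in probability;*

*(ii) for independent uniform signs $s_i$, the conditional law of $N^{-1/2}\sum_{i<j}s_is_jH_{ij}$ given $H$ tends weakly to $N(0,\sigma^2)$ in probability;*

*(iii) $N^{-1/2}\sum_{i<j}H_{ij}\to N(0,\sigma^2)$ in distribution.*

*Proof.* Given the covariance matrices, $g_{ij}$ has variance one and fourth moment at most 9. Obtain $H'$ from $H$ by setting to zero the entries with $|b_{ij}|>\log n$ or $\kappa_{ij}<\eta$. An entry is removed with probability tending to zero, so Hölder's inequality gives $E\|H-H'\|_F^2=o(n^2)$. Entries with disjoint index pairs are independent, so the variance of $N^{-1}\sum_{i<j}(H_{ij}')^2$ is $O(n^{-1}\log^4n)$. This proves (i) for $H$. The same argument with $g_{ij}$ replaced by 1 proves it for $b$.

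For four distinct indices,

$$E(e_1^Te_2\;e_2^Te_3\;e_3^Te_4\;e_4^Te_1\mid\Sigma_1,\ldots,\Sigma_4)=\mathrm{Tr}(S_1S_2S_3S_4)=O(p).$$

There are $O(n^3)$ quadruples with a repeated index. Therefore

$$E\,\mathrm{Tr}\{(H')^4\}\le C(n^3+n^4/p)\log^6n=o(n^4),$$

and $\|H\|=o_p(n)$.

By de Jong (1987, Theorem 5.2), a standardized quadratic form in independent uniform signs is asymptotically normal if its matrix has zero diagonal and the ratio of its spectral norm to its Frobenius norm tends to zero. Passing to almost surely convergent subsequences gives (ii) when $\sigma>0$. When $\sigma=0$, (ii) follows from (i) and Chebyshev's inequality. Finally, $(s_is_jH_{ij})$ has the same law as $H$, which gives (iii). □

### Appendix 2: Proof of main theorems

**Proof of Lemma 2.1.** Condition on the covariance matrices. All bounds are uniform in them. Put $t_i=\|e_i\|^2/p$. Bernstein's inequality for weighted chi-square variables gives

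$$\max_i|t_i-1|=O_p\big(\sqrt{\log n/p}\big). \tag{A.6}$$

Let $A'$ have zero diagonal and off-diagonal entries $(e_i^Te_j)^2/p$. Then $A_{ij}=A_{ij}'/(t_it_j)$ and $\|A'\|_F=O_p(n)$. Hence $\|A-A'\|=O_p(\sqrt{n\log n})$.

Let $Q$ be the off-diagonal part of $A'-\kappa$. Its entries have bounded fourth moments. Integrating over $e_2$ gives

$$E(Q_{12}Q_{23}\mid e_1,e_3)=\Big(\frac{e_1^TS_2e_1}p-\kappa_{12}\Big)\Big(\frac{e_3^TS_2e_3}p-\kappa_{23}\Big)+2\Big(\frac{e_1^TS_2e_3}p\Big)^2.$$

This has $L^2$ norm $O(p^{-1})$. Conditioning on $e_1,e_3$ therefore yields $E(Q_{12}Q_{23}Q_{34}Q_{41})=O(p^{-2})$, and likewise for any four distinct indices. Thus $E\,\mathrm{Tr}(Q^4)=O(n^3)$. Since $\kappa_{ii}\le C_0$, we obtain $\|A-\kappa\|=O_p(n^{3/4})$.

The last step is the usual argument for spectral thresholding; compare Koltchinskii, Lounici and Tsybakov (2011) and Chatterjee (2015). With probability tending to one, $M=\kappa-A+n^{4/5}I_n$ satisfies $0\preceq M\preceq2n^{4/5}I_n$. The matrix $\hat\kappa$ is the Frobenius projection of $\kappa-M$ on the positive semidefinite cone, and $\kappa$ lies in that cone. Hence

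$$\|\kappa-\hat\kappa\|_F^2\le\langle M,\kappa-\hat\kappa\rangle\le\langle M,\kappa\rangle\le2n^{4/5}\,\mathrm{Tr}(\kappa)\le2C_0n^{9/5}.\qquad\square$$

For Theorems 2.2 and 2.3, multiply the data by a deterministic constant so that $p\mathcal I=1$. This changes neither the test, the likelihood ratio nor the assumptions. Put

$$a_i=1/\xi_i,\qquad b_{ij}=(\mathcal IK_{ij})^{-1/2}=a_ia_j/\sqrt{\kappa_{ij}}.$$

Then $Eb_{12}^2=1$ and $Eb_{12}^{2q}=O(1)$. Since $\kappa_{12}\le C_0$ and $a_1,a_2$ are independent,

$$Ea_1^{2q}=O(1). \tag{A.7}$$

**Proof of Theorem 2.2.** Replacing each $X_i$ by $s_iX_i$ leaves $A$ and the norms unchanged, and replaces $h_{ij}$ by $s_is_jh_{ij}$. Among the $2^n$ sign changes of any sample, a fraction at most $\alpha$ have $\hat\pi\le\alpha$. Under the assumption in (a), all sign changes have the same law. This proves (a).

For (b), take $H$ as in Lemma A.4, and let $\hat H$ have zero diagonal and off-diagonal entries $p^{3/2}h_{ij}$. With $y_{ij}=a_ia_j\,e_i^Te_j/\sqrt p$,

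$$H_{ij}=\frac{y_{ij}}{\kappa_{ij}},\qquad \hat H_{ij}=\frac{y_{ij}}{t_it_j\max(\hat\kappa_{ij},\eta)}.$$

We claim that

$$\|\hat H-H\|_F=o_p(n). \tag{A.8}$$

First replace $\kappa_{ij}$ in $H_{ij}$ by $\max(\kappa_{ij},\eta)$. The expected squared Frobenius norm of the change is at most $n^2E(b_{12}^21_{\{\kappa_{12}<\eta\}})$. This is $o(n^2)$ by (C1) and (C2).

Next put $f_{ij}=1/\max(\hat\kappa_{ij},\eta)-1/\max(\kappa_{ij},\eta)$. Then

$$|f_{ij}|\le\min(\eta^{-1},\,\eta^{-2}|\hat\kappa_{ij}-\kappa_{ij}|).$$

By (A.7), $E|y_{12}|^{2q}=O(1)$. With $q'=q/(q-1)$, Hölder's inequality and Lemma 2.1 give

$$n^{-2}\sum_{i\ne j}y_{ij}^2f_{ij}^2\le O_p(1)\,\big(\eta^{-2q'-2}\,n^{-2}\|\hat\kappa-\kappa\|_F^2\big)^{1/q'}=o_p(1).$$

Finally, the factor $1/(t_it_j)$ is uniformly $1+o_p(1)$ by (A.6), and $\|H\|_F=O_p(n)$. This proves (A.8).

Given the data and the covariance matrices, $N^{-1/2}\sum_{i<j}s_is_j(\hat H_{ij}-H_{ij})$ has mean zero and variance $o_p(1)$. By sign symmetry, its unconditional law is that of the same sum without the signs, which is therefore $o_p(1)$. Lemma A.4 now gives (6). It also shows that the randomization law of $W_n$ tends to $N(0,1)$ in probability. Since $\Phi$ is continuous, the distribution functions converge uniformly, which proves the assertion about $\hat\pi$. □

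**Proof of Theorem 2.3.** Put $\delta=\|\mu\|^2$, so that $N\delta^2/p\to d^2$. Given the covariance matrices, $\mathbf G$ is equivalent to the Gram matrix $G$ of the vectors $X_i/\xi_i=e_i+a_i\mu$. Define $\Lambda$ and $d_n$ by (A.4) with $B=\delta aa^T$.

By (A.7) and the weak law of large numbers, $\|a\|^2\le Cn$ with probability tending to one. Also $\max_ia_i^2=O_p(n^{1/q})$, so $\sum_ia_i^4=o_p(n^2)$. Since $\kappa_{ii}\ge1$, the diagonal terms contribute at most $\delta^2\sum_ia_i^4/(2p)=o_p(1)$ to $d_n^2$. Under $H_0$, the same quantity bounds the conditional variance of the centered diagonal part of $\Lambda(G)$. By Lemma A.4 and (6), under $H_0$,

$$d_n^2=\frac{\delta^2}p\sum_{i<j}b_{ij}^2+o_p(1)=d^2+o_p(1),\qquad \Lambda(G)=\frac\delta{\sqrt p}\sum_{i<j}b_{ij}g_{ij}+o_p(1)=dW_n+o_p(1). \tag{A.9}$$

Let $\mathcal E_n$ be the event that $\|a\|^2\le Cn$, $d_n\le d+1$, and $\lambda_{\min}(S_i)\ge\beta_n$ for all $i$. It depends only on the covariance matrices, and its probability tends to one. On $\mathcal E_n$, Lemmas A.2 and A.3 apply conditionally. In the fixed direction setting, take $k>1/(2\epsilon)$, so that $p^{1/4}r_n^{k/2}\to0$. In the random direction setting, use the second assertion of Lemma A.2.

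For each fixed $u$ we obtain

$$\sup_\phi\Big|E_0\Big[\phi(G)\big(L_n-\exp\{\Lambda(G)-d_n^2/2\}\big)\,\Big|\,\Sigma_1,\ldots,\Sigma_n\Big]\Big|\to0$$

uniformly on $\mathcal E_n$. The supremum is over test functions with $|\phi|\le1$ supported in the open set $\{|\Lambda|<u\}$. These functions determine the total variation of a finite signed measure on that set. Hence

$$E_0\Big[\big|L_n-\exp\{\Lambda(G)-d_n^2/2\}\big|\,1_{\{|\Lambda(G)|<u\}}1_{\mathcal E_n}\Big]\to0.$$

By (A.9), $\Lambda(G)$ and $d_n$ are bounded in probability. As $u$ is arbitrary, $\log L_n=\Lambda(G)-d_n^2/2+o_p(1)$. A second use of (A.9) gives (8). □

**Proof of Theorem 2.4.** By (6) and (8), $\log L_n\to N(-d^2/2,d^2)$ in distribution under $H_0$. Le Cam's first and third lemmas (van der Vaart, 1998, Chapter 6) show that the laws of $(\mathbf G,\Sigma_1,\ldots,\Sigma_n)$ are contiguous, and that $W_n\to N(d,1)$ under the alternative. Both $\hat\pi$ and $W_n$ are functions of $\mathbf G$. The relation $\hat\pi=1-\Phi(W_n)+o_p(1)$ therefore persists under the alternative, which proves (a).

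For (b), let $c=\exp(dz_\alpha-d^2/2)$. Since $0\le\varphi_n\le1$,

$$E_\mu\varphi_n\le cE_0\varphi_n+1-E_0\min(L_n,c).$$

By bounded convergence in distribution, $1-E_0\min(L_n,c)\to\Phi(-z_\alpha+d)-c\alpha$. This proves (b).

For (c), average $\varphi_n(OX_1,\ldots,OX_n)$ over Haar measure. The result is an invariant test of asymptotic level at most $\alpha$, and its power is at least the infimum in (c). Now apply (b). □

**Proof of Proposition 2.5.** Write $S$ for the common covariance matrix. Take eigenvectors $\mu,\mu'$ of $S$ with eigenvalues $3/2$ and $1/2$ and the same squared length $\delta$, satisfying (7). Then $n\delta/\sqrt p$ has a positive finite limit and $\delta\to0$.

Suppose that (8) holds for both sequences. The two likelihood ratios then differ by $o_p(1)$. Each is nonnegative with mean one and has a limit law of mean one, so each is uniformly integrable. The total variation distance between the two alternative laws of $\mathbf G$ thus tends to zero.

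Put

$$\hat\Omega=\frac2n\sum_{k\le n/2}X_kX_k^T,\qquad V=\frac1{n\sqrt p}\sum_{n/2<i<j\le n}X_i^T\hat\Omega X_j.$$

The statistic $V$ is a function of $\mathbf G$. Under either alternative, $E\|\hat\Omega\|^2=O(1)$ and

$$E(V^2\mid\hat\Omega)\le C\,\frac{n^2p+n^3\delta+n^4\delta^2}{n^2p}\,\|\hat\Omega\|^2\le C\|\hat\Omega\|^2.$$

The difference between the two means of $V$ must therefore tend to zero. But

$$E_\mu V=(n\sqrt p)^{-1}\binom{n/2}2(\mu^TS\mu+\delta^2),$$

so the two means have positive limits in the ratio three to one. This is a contradiction. □

**Proof of Corollary 2.6.** Put $b_{ij}=(\mathcal IK_{ij})^{-1/2}$ and $b_{ij}'=\omega_{ij}\{K_{ij}/E(\omega_{12}^2K_{12})\}^{1/2}$. Then $E(b_{12}b_{12}')\to\varrho$. Apply Lemma A.4 to linear combinations of $b$ and $b'$. Under $H_0$, the self-normalized statistic in (9) and $W_n$ are jointly asymptotically normal, with mean zero, unit variances and correlation $\varrho$. By (8) and Le Cam's third lemma, the former tends to $N(\varrho d,1)$ under the alternative.

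Under $H_0$, replacing $\xi_i$ by $\|X_i\|$ multiplies the weights by a constant and by $(t_it_j)^{-s/2}$. The latter factor is unchanged by sign changes and is uniformly $1+o_p(1)$ by (A.6). The argument following (A.8) shows that the self-normalized statistic changes by $o_p(1)$. Contiguity extends this to the alternative. □
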